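\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{L}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\Iperm}{I_{\mathcal{P}_n}}
\setlist[enumerate]{noitemsep,topsep=2pt,label=\upshape(\roman*)}

\title{Permutable choice functions and the price of exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A permutable set of desirable gambles can always be made exchangeable, but a permutable choice function cannot.
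We study the price of imposing exchangeability on $n$ out of $N$ variables with $q$ possible values, for a subject who compares the status quo with $m$ gambles.
In the worst case it is of order $\min\{1,\sqrt{\ln m/\log_q(qN/n)}\}$, unless $n$ or $m$ is very small.
For option sets of arbitrary size, it jumps from $0$ to $1$ at $n\sim\log_q\ln N$.
It follows that the number of arbitrary random variables needed to find $n$ nearly exchangeable ones is doubly exponential in $n$.
\end{abstract}

\noindent\textbf{Keywords:} Exchangeability; permutability; choice functions; de Finetti's theorem; subsequence principle.

\section{Introduction}

This paper asks whether a subject whose choices treat a number of variables symmetrically can go on to regard those variables as exchangeable, and what it costs her if she cannot.
We work with the exchangeable choice functions of \citet{VC17}, for whom exchangeability is indifference between a gamble and its permuted versions.

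There is a weaker way for order to be irrelevant.
A model is \emph{permutable} if it does not change when the variables are relabelled.
This is the distinction between symmetry of evidence and evidence of symmetry, developed by \citet{Walley91} and \citet{CM07}.
For pairwise choice, the first never obstructs the second.
A coherent and permutable set of desirable gambles contains, with any gamble, the average of its permuted versions.
The gambles whose average is desirable therefore form a larger set, which is coherent and exchangeable.

This argument breaks down for choice functions, which can express non-convex sets of probabilities \citep{SSK10}.
Suppose that a subject knows that one of two coins has two heads and the other two tails, but not which is which.
She may well reject the status quo when she is offered the two bets $\ind_{\{HT\}}-0.9$ and $\ind_{\{TH\}}-0.9$, as one of them is a winner.
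Her choices are permutable.
But under exchangeability both bets are equivalent to their average, a sure loss of at least $0.4$.

We show that this conflict fades when the variables of interest are part of a longer permutable sequence, and we find out how fast.
Consider $N$ variables with $q$ possible values, of which the first $n$ are to be made exchangeable.
The \emph{price} is the smallest bonus, per unit stake, that allows a coherent and exchangeable choice function to reproduce the subject's rejections of the status quo against at most $m$ gambles.
Let $\Pi(N,n,m)$ be its worst-case value, and let
\[
\ell:=1+\log_q(N/n).
\]
Our main result, Theorem~\ref{thm:price}, states that
\[
\Pi(N,n,m)\asymp\min\Bigl\{1,\sqrt{\ln m/\ell}\Bigr\}
\]
for large $N$, provided that $n\geq(1+\eta)\log_q\ln N$ and $m\geq\ell^{1+\eta}$ for some fixed $\eta>0$.
The upper bound needs neither proviso, and is achieved by a mixture of independent and identically distributed (iid) models.
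Without a restriction on $m$, the price goes from $0$ to $1$ at $n\sim\log_q\ln N$ (Theorem~\ref{thm:threshold}).
For pairs of variables with $q\geq3$, it is of order $1/\ln N$ (Theorem~\ref{thm:pairs}).

These results also concern ordinary probability.
We will see that $\Pi(N,n,\infty)$ is the accuracy, in total variation, with which one can find $n$ exchangeable variables among $N$ \emph{arbitrary} ones.
For infinite sequences, nearly exchangeable subsequences are provided by the subsequence principle \citep{Aldous77,BP86}.
The closest finite results that we know of use Ramsey's theorem to extract a subsequence whose joint distributions are nearly homogeneous: see \citet{TW98} and \citet[Prop.~1.3 and Thm.~1.4]{DTV21}.
The bound on $N$ obtained in that way is a tower of exponentials whose height grows with $n$.
We show that, for fixed $q$ and accuracy, the required $\ln N$ lies between constant multiples of $q^n/n$ and $q^n$.

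Sec.~\ref{sec:prelim} collects what we need about choice functions.
Sec.~\ref{sec:finite} defines the price and bounds it from both sides.
In Sec.~\ref{sec:countable} we turn to countable sequences, where the conflict is at most infinitesimal.
The proofs are in the Appendix.

\section{Choice functions, symmetry and linear previsions}\label{sec:prelim}

Let $\G(\Omega)$ be the linear space of all gambles (real-valued maps) on a finite set $\Omega$.
We write $f<g$ if $f\leq g$ and $f\neq g$.
An \emph{option set} is a non-empty finite set of gambles.
A \emph{choice function} $C$ selects a subset $C(O)$ of every option set $O$, and \emph{rejects} the other elements of $O$.
It is \emph{coherent} if it satisfies the axioms of \citet{VC17}, which can be phrased as follows:
\begin{enumerate}[label=C$_{\arabic*}$.]
\item $C(O)\neq\emptyset$;
\item if $f<g$ then $C(\{f,g\})=\{g\}$;
\item (a) an option rejected from $O$ is rejected from every option set that includes $O$;\\
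(b) if $O'\subseteq O\setminus C(O)$ then $C(O\setminus O')\subseteq C(O)$;
\item $C(\lambda O+g)=\lambda C(O)+g$ for all real $\lambda>0$ and all gambles $g$.
\end{enumerate}
We say that $C$ \emph{accepts} an option set $A$ if $0\notin C(\{0\}\cup A)$.

Throughout, the variables $X_1,X_2,\dots$ take values in a finite set $\X$ with $q\geq2$ elements.
For $\pi$ in the group $\mathcal{P}_n$ of permutations of $[n]:=\{1,\dots,n\}$, let $(\pi^tf)(x):=f(x_{\pi(1)},\dots,x_{\pi(n)})$.
The orbits of $\mathcal{P}_n$ in $\X^n$ are the \emph{invariant atoms}.
They correspond to count vectors, so there are at most $(n+1)^q$ of them.
Let $\Iperm$ be the linear span of the gambles $f-\pi^tf$, and write $[f]:=f+\Iperm$.

\begin{definition}
A choice function $C$ on $\G(\X^n)$ is \emph{exchangeable} if there is a choice function $C'$ on $\G(\X^n)/\Iperm$ such that $C(O)=\{f\in O:[f]\in C'(\{[g]:g\in O\})\}$ for all $O$.
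It is \emph{permutable} if $C(\pi^tO)=\pi^tC(O)$ for all $O$ and all $\pi$ in $\mathcal{P}_n$.
\end{definition}

Exchangeability implies permutability, because $[\pi^tf]=[f]$.
For $n\leq N$, we regard a gamble on $\X^n$ as a gamble on $\X^N$ that depends on the first $n$ variables only.

A \emph{linear prevision} is the expectation operator of a probability mass function, and we use the same symbol for both.
It is exchangeable if it vanishes on $\Iperm$, or equivalently, if it is constant on each invariant atom.
The uniform one is denoted by $U$.

Linear previsions give us a supply of coherent choice functions.
Take a non-empty collection of finite lists of linear previsions, each of which contains $U$.
Choose those options whose vector of previsions is lexicographically largest for at least one list.
Axioms C$_1$ and C$_4$ are then immediate, C$_2$ holds because $U$ is strictly monotone, and C$_3$ holds because each list induces a total preorder.
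We write $C_\M$ when the lists are the pairs $(P,U)$ with $P$ in a set $\M$, and $C_Q$ for $C_{\{Q\}}$.
Observe that
\begin{equation}\label{eq:accept}
\text{if }\max_{f\in A}P(f)>0\text{ for all $P$ in $\M$, then $C_\M$ accepts $A$.}
\end{equation}
If $Q$ is exchangeable then so is $C_Q$, since both $Q$ and $U$ vanish on $\Iperm$.

\begin{definition}
A linear prevision $P$ \emph{supports} a choice function $C$ if $\max_{f\in A}P(f)\geq0$ for every option set $A$ that $C$ accepts.
\end{definition}

\begin{proposition}\label{prop:support}
Every coherent choice function on $\G(\Omega)$ is supported by some linear prevision.
If a coherent choice function on $\G(\X^n)$ is exchangeable, then so is every linear prevision that supports it.
\end{proposition}

Under the stronger axioms of \citet{DBC19}, the first statement follows from their representation theorem.
For C$_1$--C$_4$ we give a direct argument, modelled on the approachability strategy of \citet{Blackwell56}.

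\section{Finite permutability}\label{sec:finite}

Fix $1\leq n\leq N$.
We call a gamble $f$ \emph{normalised} if $\max f-\min f\leq1$.

\subsection{The price of exchangeability}

\begin{definition}\label{def:price}
Consider a coherent and permutable choice function $C$ on $\G(\X^N)$, and $m$ in $\mathbb{N}\cup\{\infty\}$.
Its \emph{price of exchangeability} is the infimum of the $\epsilon>0$ for which some coherent and exchangeable choice function $\hat C$ on $\G(\X^n)$ has the following property: whenever $C$ accepts an option set $A$ of at most $m$ normalised gambles on $\X^n$, $\hat C$ accepts $A+\epsilon$.
We let $\Pi(N,n,m)$ be the supremum of this price over all such $C$.
\end{definition}

The price can be expressed in terms of linear previsions.
Let $\J$ be the set of tuples $J=(j_1,\dots,j_n)$ in $[N]^n$ with distinct entries.
For a linear prevision $P$ on $\G(\X^N)$ and any $J$ in $[N]^n$, let $P_J$ be the distribution of $(X_{j_1},\dots,X_{j_n})$.
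So $P_J(f)=\sum_\omega P(\omega)f(\omega_J)$, with $\omega_J:=(\omega_{j_1},\dots,\omega_{j_n})$.
For a linear prevision $Q$ on $\G(\X^n)$, define
\[
\Delta_m(P,Q):=\sup_F\,\min_{J\in\J}\,\max_{f\in F}\,\bigl[P_J(f)-Q(f)\bigr],
\]
where $F$ ranges over the option sets of at most $m$ normalised gambles on $\X^n$.
This number lies in $[0,1]$ and does not decrease with $m$.

\begin{proposition}\label{prop:duality}
\leavevmode
\begin{enumerate}
\item If $P$ supports a permutable $C$, and $C$ accepts an option set $A$ of at most $m$ normalised gambles on $\X^n$, then $\max_{f\in A}Q(f)\geq-\Delta_m(P,Q)$ for every $Q$.
\item $\Pi(N,n,m)=\sup_P\inf_Q\Delta_m(P,Q)$, where $P$ is arbitrary and $Q$ is exchangeable.
\item If $m\geq2^{q^n}$, then $\Delta_m(P,Q)=\min_{J\in\J}\tv(P_J,Q)$, where $\tv(P_J,Q):=\max_B|P_J(B)-Q(B)|$.
\end{enumerate}
\end{proposition}

Taking for $Q$ the average of the $P_J$ shows that $\Pi(N,n,1)=0$.
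So a positive price can only come from choices among three or more options.

\subsection{An approximate representation theorem}

Let $\Sigma_\X$ be the simplex of mass functions on $\X$, and let $\theta^n$ be the $n$-fold product of $\theta$ in $\Sigma_\X$.
Then $\theta\mapsto\theta^n(f)$ is the polynomial by which \citet{VC17} represent $f$.
A probability measure $\rho$ on $\Sigma_\X$ defines an exchangeable linear prevision
\[
Q_\rho(f):=\int\theta^n(f)\,\rho(\mathrm{d}\theta).
\]

For exchangeable $P$, \citet{DF80} obtain a suitable $\rho$ by sampling the variables uniformly.
For arbitrary $P$ we sample them with weights.
The weights should be spread out, and no small change in them should be able to alter many of the empirical distributions.
Given a mass function $\nu$ on $[N]^k$ and $\omega$ in $\X^N$, let $\nu_\omega$ be the distribution of $\omega_J$ when $J$ has distribution $\nu$.
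We write $\KL$ for relative entropy, with natural logarithms.

\begin{proposition}\label{prop:weights}
Consider any linear prevision $P$ on $\G(\X^N)$ and any real $\kappa>0$.
There are a mass function $\mu$ on $[N]$ with $\max_i\mu(i)\leq q^\kappa/N$, and elements $\theta_\omega$ of $\Sigma_\X$ for $\omega$ in the support of $P$, such that
\begin{equation}\label{eq:entropy}
\kappa\sum_\omega P(\omega)\,\KL(\nu_\omega\,\|\,\theta_\omega^k)\leq\KL(\nu\,\|\,\mu^k)
\end{equation}
for every $k$ in $\mathbb{N}$ and every mass function $\nu$ on $[N]^k$.
\end{proposition}

Inequalities like~\eqref{eq:entropy} are entropic forms of Brascamp--Lieb inequalities \citep{CCE09}.
Their tensorisation is a standard argument \citep[compare][]{AG76}, and so is their use for concentration \citep{Marton86}.
The idea of paying entropy for weaker correlations is familiar from, for instance, \citet{Eldan20}.
What matters here is that a single maximisation makes \eqref{eq:entropy} hold without any additive error, so nothing is lost as $k$ grows.

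Sampling from $\mu$ may repeat a variable.
The next result avoids this.
It combines the dependent rounding of \citet{Srinivasan01} with an entropy estimate in the style of \citet{Stam78}.

\begin{proposition}\label{prop:sampling}
Let $\mu$ be a mass function on $[N]$, and $M\geq\max\{n,2\}$ an integer with $M\mu(i)\leq1$ for all $i$.
There is a random tuple $J$ in $\J$ such that, for every map $c$ from $[N]$ to a finite set $R$, the distribution of $(c(j_1),\dots,c(j_n))$ is within total variation distance
\[
\sqrt{\frac{n|R|}{2(M-n+1)}}
\]
of $p^n$, where $p$ is the image of $\mu$ under $c$.
\end{proposition}

\begin{theorem}[Approximate Representation]\label{thm:representation}
Consider any $n<N$ and any linear prevision $P$ on $\G(\X^N)$.
There is a finitely supported probability measure $\rho$ on $\Sigma_\X$ such that
\begin{equation}\label{eq:upper}
\Delta_m(P,Q_\rho)\leq10\sqrt{\frac{\ln m}{\log_q(N/n)}}\quad\text{for all integers $m\geq2$.}
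\end{equation}
Consequently, for every coherent and permutable choice function $C$ on $\G(\X^N)$ there is a $\rho$ with the following property: every set of at most $m$ normalised gambles on $\X^n$ that $C$ accepts has an element $f$ for which $-Q_\rho(f)$ is at most the right-hand side of~\eqref{eq:upper}.
\end{theorem}

\subsection{The order of the price}

We now show that no exchangeable choice function does essentially better than these mixtures of iid models.
First, indexing the variables by the leaves of a tree shows that two gambles already force a logarithmic rate.

\begin{proposition}\label{prop:trees}
If $3\leq n\leq N$, then $\Pi(N,n,2)\geq1/(6\lceil\log_2N\rceil)$.
If $q\geq3$ and $N\geq2$, then $\Pi(N,2,2)\geq1/(2\lceil\log_3N\rceil)$.
\end{proposition}

For larger option sets, we use a linear prevision $P$ that lives on about $\ell$ random sequences.
Every $P_J$ then has a small support, whereas an exchangeable $Q$ has to spread its mass over whole invariant atoms.
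Random gambles detect the difference, much as random set systems give lower bounds for discrepancy \citep{Spencer85}.

\begin{theorem}[Price of Exchangeability]\label{thm:price}
Let $m\geq2$ be an integer, $n\leq N$, and $\ell=1+\log_q(N/n)$.
\begin{enumerate}
\item $\Pi(N,n,m)\leq15\sqrt{\ln m/\ell}$.
\item If $n\geq3$, then $\Pi(N,n,m)\geq c_q/\ell$, where $c_q>0$ depends on $q$ only.
\item For every $\eta$ in $(0,1]$, there is a $c_\eta>0$, depending on $\eta$ only, such that
\[
\Pi(N,n,m)\geq c_\eta\min\Bigl\{1,\sqrt{\ln m/\ell}\Bigr\}
\]
whenever $N\geq N_0(q,\eta)$, $n\geq(1+\eta)\log_q\ln N$ and $m\geq\ell^{1+\eta}$.
\end{enumerate}
\end{theorem}

For fixed $q$ and $m\geq2$, and for $n\geq3$, the price therefore tends to zero if and only if $n/N$ does.
This is also the condition under which the bound $qn/N$ of \citet{DF80} for exchangeable $P$ tends to zero.
Weakening exchangeability to permutability preserves the condition, but makes the rate logarithmic.

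\subsection{Option sets of arbitrary size}

Without a bound on the number of options, far fewer variables can be made exchangeable.

\begin{theorem}[Threshold]\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item If $n<N$, then $\Pi(N,n,\infty)\leq9\sqrt{q^n/\log_q(N/n)}$.
\item For every $\epsilon$ in $(0,1)$, there is a $b_\epsilon>0$ such that $\Pi(N,n,\infty)>\epsilon$ whenever $n\geq n_0(q,\epsilon)$ and $n\leq N\leq\exp(b_\epsilon q^n/n)$.
\end{enumerate}
So for fixed $q$, $\Pi(N,n,\infty)$ tends to $0$ if $q^n/\ln N\to0$, and to $1$ if $q^n/(n\ln N)\to\infty$.
\end{theorem}

Let $N(n,\epsilon)$ be the least $N\geq n$ such that any $N$ random variables with values in $\X$ include $n$ whose joint distribution is within total variation distance $\epsilon$ of an exchangeable one.
Prop.~\ref{prop:duality} and Theorem~\ref{thm:threshold} give, for large $n$,
\[
\exp(b_\epsilon q^n/n)\leq N(n,\epsilon)\leq\bigl\lceil n\,q^{81q^n/\epsilon^2}\bigr\rceil .
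\]
In particular, $\ln\ln N(n,\epsilon)=n\ln q+O(\ln n)$ for every $\epsilon$ in $(0,1)$.

Below the threshold, the square root need not be optimal.
For pairs we can remove it, by a positive definiteness argument in the tradition of \citet{DGS77}, with an auxiliary function built from that of \citet{Logan83}.

\begin{theorem}[Pairs]\label{thm:pairs}
$\Pi(N,2,\infty)\leq q^3/\ln N$ for all $N\geq2$.
Hence, for fixed $q\geq3$, $\Pi(N,2,m)$ is of order $1/\ln N$, uniformly in $2\leq m\leq\infty$.
\end{theorem}

\section{Countable permutability}\label{sec:countable}

Following \citet{VC17}, we consider choice functions on the space $\bar\G:=\bigcup_n\G(\X^n)$ of gambles of finite structure.
Coherence, acceptance and support are defined as before, and exchangeability is defined using $\bigcup_n\Iperm$.
A choice function on $\bar\G$ is \emph{permutable} if its restriction to every $\G(\X^N)$ is.
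The functionals $U$ and $Q_\rho$ are well defined on $\bar\G$, and $C_{Q_\rho}$ is coherent and exchangeable.
We call $C$ \emph{open} if, whenever it accepts a set $A$ that contains no gamble $f>0$, it accepts $A-\epsilon$ for some $\epsilon>0$.

\begin{theorem}[Countable Representation]\label{thm:countable}
Every coherent and permutable choice function $C$ on $\bar\G$ is supported by some $Q_\rho$.
The choice function $C_{Q_\rho}$ accepts $A+\epsilon$ for every $\epsilon>0$ and every $A$ that $C$ accepts.
If $C$ is open, then $C_{Q_\rho}(O)\subseteq C(O)$ for all option sets $O$.
\end{theorem}

This is a counterpart for choice functions of the existence of limiting exchangeable sequences in \citet{Aldous77}.
It says that the price is zero.
Without openness, some bonus may still be needed, although any positive one will do.

\begin{example}
Fix $z$ in $\X$, and let $V$ be a linear prevision on $\bar\G$ under which $X_i=z$ has probability $2^{-i}$.
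Let $C$ be the coherent choice function given by the lists $(U,V\circ\pi^t)$, where $\pi$ ranges over all finite permutations.
It is permutable.
The gamble $h:=\ind_{\{X_1=z\}}-\ind_{\{X_2=z\}}$ has $U(h)=0$ and $V(\pi^th)\neq0$ for all $\pi$, so $C$ accepts $\{h,-h\}$.
No coherent and exchangeable choice function does so, because $0$, $h$ and $-h$ belong to the same equivalence class.
\end{example}

\section{Conclusion}

Permutability and exchangeability can conflict once a subject chooses among more than two options.
We have found the order of the resulting price in terms of $N$, $n$, $m$ and $q$, outside a range of very small $n$ or $m$.
We have also located the threshold for option sets of arbitrary size, and settled the case of pairs for $q\geq3$.

Two gaps remain.
Our bounds on $\ln N(n,\epsilon)$ differ by a factor of order $n$.
And for fixed $n\geq3$ or fixed $m\geq2$, we only know in general that the price lies between orders $1/\ell$ and $1/\sqrt{\ell}$.

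Closing the second gap in favour of the lower bound would have a combinatorial consequence.
Given sets $B_1,\dots,B_N$ of size $k$, let $X_i$ indicate that $B_i$ is included in a random set that contains each point independently with probability $2^{-1/k}$.
Then $X_i=X_j=1$ has probability $2^{-|B_i\cup B_j|/k}$, and distinct values of this probability differ by at least $1/(6k)$.
So a bound $\Pi(N,3,\infty)=O(1/\ln N)$ for $q=2$ would imply that any $e^{O(k)}$ such sets include three whose pairwise intersections have the same size.
This is the bound for weak $\Delta$-systems conjectured by \citet{EMR74}.

\appendix
\section{Proofs}

We use the chain rule for relative entropy, its convexity, and Pinsker's inequality $\tv\leq\sqrt{\KL/2}$.
We also use that the expectations of a normalised gamble under two distributions differ by at most their total variation distance.

\begin{proof}[Proof of Prop.~\ref{prop:support}]
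Suppose that no linear prevision supports the coherent choice function $C$.
The open sets $\{P:\max_{f\in A}P(f)<0\}$, with $A$ accepted, then cover the compact set of all linear previsions.
So there are finitely many accepted sets and a $\gamma>0$ such that, for every $P$, one of these sets $A$ has $\max_{f\in A}P(f)\leq-\gamma$.
By C$_4$, we may assume that all their gambles take values in $[-1,1]$.

For a gamble $g$, let $\Phi(g):=\ln\sum_\omega e^{g(\omega)}$, let $P_g$ have mass function $e^{g-\Phi(g)}$, and let $A(g)$ be such a set for $P_g$.
By Hoeffding's lemma, for all $f$ in $A(g)$,
\[
\Phi(g+\gamma f)-\Phi(g)=\ln P_g(e^{\gamma f})\leq\gamma P_g(f)+\gamma^2/2\leq-\gamma^2/2 .
\]
Let $O_0:=\{0\}$ and $O_{t+1}:=\bigcup_{g\in O_t}(g+\gamma A(g))$.
Take an integer $T>2\gamma^{-2}\ln|\Omega|$, and consider the option set $O:=O_0\cup\dots\cup O_T$.
If $g\in O_t$ with $t<T$, then $g$ is rejected from $\{g\}\cup(g+\gamma A(g))$ by C$_4$, and hence from $O$ by C$_3$(a).
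If $g\in O_T$, then $\max g\leq\Phi(g)<0$, so $g$ is rejected from $\{g,0\}$ by C$_2$, and hence from $O$.
Thus $C(O)=\emptyset$, contradicting C$_1$.

Now let $C$ be coherent and exchangeable, let $Q$ support it, and take $h$ in $\Iperm$.
Since $C(\{0,1\})=\{1\}$ and $[1+h]=[1]$, we see that $C$ accepts $\{1+h\}$.
So $Q(h)\geq-1$.
This holds on the whole linear space $\Iperm$, and therefore $Q$ vanishes there.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:duality}]
For (i), take $J$ in $\J$ with $P_J(f)\leq Q(f)+\Delta_m(P,Q)$ for all $f$ in $A$.
Take $\pi$ in $\mathcal{P}_N$ with $\pi(k)=j_k$ for $k\leq n$, so that $P(\pi^tf)=P_J(f)$.
By permutability $C$ accepts $\pi^tA$, so $P_J(f)\geq0$ for some $f$ in $A$.
For this $f$, $Q(f)\geq-\Delta_m(P,Q)$.

For (ii), first let $C$ be coherent and permutable, and let $P$ support it (Prop.~\ref{prop:support}).
If $Q$ is exchangeable and $\epsilon>\Delta_m(P,Q)$, then (i) and \eqref{eq:accept} show that $\hat C:=C_Q$ has the property in Def.~\ref{def:price}.
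So the price of $C$ is at most $\inf_Q\Delta_m(P,Q)$.

Conversely, given $P$, let $\M:=\{P\circ\pi^t:\pi\in\mathcal{P}_N\}$.
Then $C_\M$ is coherent and permutable, and the marginals of the elements of $\M$ on $\X^n$ are the $P_J$ with $J$ in $\J$.
Suppose that $\hat C$ and $\epsilon$ have the property in Def.~\ref{def:price} for $C_\M$.
By Prop.~\ref{prop:support}, some exchangeable $Q$ supports $\hat C$.
If $\Delta_m(P,Q)>\epsilon$, there are an admissible $F$ and an $\epsilon'$ with
\[
\epsilon<\epsilon'<\min_{J\in\J}\max_{f\in F}\bigl[P_J(f)-Q(f)\bigr].
\]
By \eqref{eq:accept}, $C_\M$ accepts $A:=\{f-Q(f)-\epsilon':f\in F\}$, so $\hat C$ accepts $A+\epsilon$.
But $Q$ equals $\epsilon-\epsilon'<0$ on all of $A+\epsilon$, a contradiction.
Hence the price of $C_\M$ is at least $\inf_Q\Delta_m(P,Q)$.

For (iii), the inequality $\leq$ holds for every $m$.
Equality follows by taking for $F$ the indicators of all $2^{q^n}$ events.
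\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:weights}]
Let $\omega$ range over the support of $P$.
For a family $\vartheta=(\vartheta_\omega)_\omega$ in $\Sigma_\X$, put
\[
w_i(\vartheta):=\prod_\omega\vartheta_\omega(\omega_i)^{\kappa P(\omega)}\in[0,1]
\quad\text{and}\quad
Z(\vartheta):=\sum_{i=1}^Nw_i(\vartheta).
\]
The continuous function $Z$ attains its maximum at some family $\theta$.
Comparison with the uniform family gives $Z(\theta)\geq Nq^{-\kappa}$.
So $\mu(i):=w_i(\theta)/Z(\theta)$ is at most $q^\kappa/N$.

Let $k=1$.
We may assume that the support of $\nu$ is included in that of $\mu$, as the right-hand side of \eqref{eq:entropy} is infinite otherwise.
For $i$ in the support of $\nu$, all $\theta_\omega(\omega_i)$ and $\nu_\omega(\omega_i)$ are then positive.
Let $\vartheta:=(\nu_\omega)_\omega$.
By maximality and Jensen's inequality, with sums over the support of $\nu$,
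\begin{align*}
\ln Z(\theta)\geq\ln Z(\vartheta)
&\geq\sum_i\nu(i)\ln\frac{w_i(\vartheta)}{\nu(i)}\\
&=\sum_i\nu(i)\ln\frac{w_i(\theta)}{\nu(i)}+\kappa\sum_\omega P(\omega)\sum_i\nu(i)\ln\frac{\nu_\omega(\omega_i)}{\theta_\omega(\omega_i)}\\
&=\ln Z(\theta)-\KL(\nu\,\|\,\mu)+\kappa\sum_\omega P(\omega)\,\KL(\nu_\omega\,\|\,\theta_\omega).
\end{align*}
This is \eqref{eq:entropy} for $k=1$.

For general $k$, let $(j_1,\dots,j_k)$ have distribution $\nu$, and let $\nu^{(t)}$ be the conditional distribution of $j_t$ given $j_1,\dots,j_{t-1}$.
The conditional distribution of $\omega_{j_t}$ given $\omega_{j_1},\dots,\omega_{j_{t-1}}$ is a conditional expectation of $\nu^{(t)}_\omega$.
So the chain rule and convexity give
\[
\KL(\nu_\omega\,\|\,\theta_\omega^k)\leq\sum_{t=1}^k\E\,\KL(\nu^{(t)}_\omega\,\|\,\theta_\omega).
\]
Multiply by $\kappa P(\omega)$, sum over $\omega$, and apply the case $k=1$ to each $\nu^{(t)}$.
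The resulting bound is $\sum_t\E\,\KL(\nu^{(t)}\,\|\,\mu)=\KL(\nu\,\|\,\mu^k)$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:sampling}]
Start from the vector $y=M\mu$ in $[0,1]^N$.
Its sum is an integer, so if it has a non-integer coordinate, it has two of them, say $y_i$ and $y_j$.
Replace these by $y_i+\xi$ and $y_j-\xi$, where $\xi$ has mean zero and takes the two extreme values for which both stay in $[0,1]$.
At least one more coordinate becomes an integer.
Repeating this, we end with the indicator of a random set $G$ of size $M$.
During the process every coordinate is a martingale, and every product of two distinct coordinates is a supermartingale.
Hence $\Pr(i\in G)=M\mu(i)$, and $\Pr(i,j\in G)\leq M^2\mu(i)\mu(j)$ for $i\neq j$.

List $G$ in uniformly random order as $j_1,\dots,j_M$, and let $J:=(j_1,\dots,j_n)$.
For $k\leq n$, the set $G_k:=\{j_k,\dots,j_M\}$ has size $M_k:=M-k+1$.
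It satisfies $\Pr(i\in G_k)=M_k\mu(i)$ and, for $i\neq j$,
\[
\Pr(i,j\in G_k)\leq\frac{M_k(M_k-1)}{M(M-1)}M^2\mu(i)\mu(j)\leq M_k^2\mu(i)\mu(j).
\]
So the fraction $p_k(z)$ of the elements $i$ of $G_k$ with $c(i)=z$ has mean $p(z)$ and variance at most $p(z)/M_k$.
Therefore
\[
\E\,\KL(p_k\,\|\,p)\leq\E\sum_{z:\,p(z)>0}\frac{(p_k(z)-p(z))^2}{p(z)}\leq\frac{|R|}{M_k}.
\]
Given $G$ and $j_1,\dots,j_{k-1}$, the distribution of $c(j_k)$ is $p_k$.
By the chain rule and convexity, the distribution of $(c(j_1),\dots,c(j_n))$ has relative entropy at most $n|R|/(M-n+1)$ with respect to $p^n$.
Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:representation}]
Apply Prop.~\ref{prop:weights} with $\kappa:=\frac12\log_q(N/n)$, so that $\mu(i)\leq1/(nq^\kappa)$.
Let $\rho$ be the distribution of $\theta_\omega$ under $P$, and $Q:=Q_\rho$.
For a normalised gamble $f$ and $J$ in $[N]^n$, let $Y_f(J):=P_J(f)-Q(f)$.

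We first draw $J$ from $\mu^n$.
Let $t>0$, suppose that the event $\{Y_f\geq t\}$ has probability $a>0$, and let $\nu$ be $\mu^n$ conditioned on it.
Then $\KL(\nu\,\|\,\mu^n)=\ln(1/a)$.
By Pinsker's inequality, Jensen's inequality and \eqref{eq:entropy},
\[
t\leq\nu(Y_f)=\sum_\omega P(\omega)\bigl[\nu_\omega(f)-\theta^n_\omega(f)\bigr]\leq\sqrt{\frac{\ln(1/a)}{2\kappa}} .
\]
Hence $a\leq e^{-2\kappa t^2}$, and the same is true for $-f$.
Integrating these tail bounds gives, for all $s$ in $\mathbb{N}$,
\begin{equation}\label{eq:moment}
\mu^n(Y_f^{2s})\leq2\,s!\,(2\kappa)^{-s}\leq2(4s/\kappa)^s .
\end{equation}

Fix $m\geq2$ and let $s:=\lceil\ln(4m)\rceil$, so $s\leq4.5\ln m$.
We claim that $\Delta_m(P,Q)\leq\sqrt{4es/\kappa}$.
This implies \eqref{eq:upper}, because $36e<100$.
The claim is trivial if $s>\kappa/4$, so assume that $s\leq\kappa/4$.
Then $q^\kappa\geq2$, and $M:=\lfloor nq^\kappa\rfloor$ satisfies $M\geq2n$ and $M-n+1\geq nq^\kappa/2$.

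Now draw $J$ as in Prop.~\ref{prop:sampling}, and expand
\[
Y_f(J)^{2s}=\sum_{\omega^1,\dots,\omega^{2s}}P(\omega^1)\cdots P(\omega^{2s})\prod_{t=1}^{2s}\bigl[f(\omega^t_J)-Q(f)\bigr].
\]
For fixed $\omega^1,\dots,\omega^{2s}$, the last product takes values in $[-1,1]$.
It depends on $J$ only through $(c(j_1),\dots,c(j_n))$, where $c(i):=(\omega^1_i,\dots,\omega^{2s}_i)\in\X^{2s}$.
By Prop.~\ref{prop:sampling}, its expectation differs from that under $\mu^n$ by at most
\[
2q^{s-\kappa/2}\leq2\cdot2^{-\kappa/4}\leq2(4s/\kappa)^s,
\]
where we used $2^{-x}\leq1/x$ with $x=\kappa/(4s)$.
Together with \eqref{eq:moment}, this gives $\E\,Y_f(J)^{2s}\leq4(4s/\kappa)^s$.
Summing over any set $F$ of at most $m$ normalised gambles, we find a $J$ in $\J$ with
\[
\max_{f\in F}|Y_f(J)|\leq(4m)^{1/(2s)}\sqrt{4s/\kappa}\leq\sqrt{4es/\kappa}.
\]
This proves the claim.
The statement about $C$ follows from Props.~\ref{prop:support} and~\ref{prop:duality}(i).
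\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:trees}]
By Prop.~\ref{prop:duality}(ii), with $F=\{f,-f\}$, it suffices to find a $P$ and a normalised $f$ such that $Q(f)=0$ for all exchangeable $Q$, while every $|P_J(f)|$ is at least the stated bound.

For the first bound, let $d:=\lceil\log_2N\rceil$ and index the variables by distinct words in $\{0,1\}^d$.
Name two elements of $\X$ as $+1$ and $-1$, and let all other elements count as $+1$ in the formula for $f$ below.
Attach independent fair signs $\xi(v)$ to all binary words $v$, draw $t$ uniformly from $[d]$, and let $X_u:=\xi(u_1\dots u_t)$.
Then $d\,P(X_uX_v)$ is the length of the longest common prefix of $u$ and $v$.
For three distinct binary words, two of these lengths are equal and the third is strictly larger.
The gamble $f(x):=(x_1x_2+x_1x_3-2x_2x_3)/6$ takes values in $\{-2/3,0,1/3\}$, has $Q(f)=0$, and has $|P_J(f)|\geq1/(6d)$ for all $J$ in $\J$.

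For the second bound, let $d:=\lceil\log_3N\rceil$, identify three elements of $\X$ with $\mathbb{Z}_3$, and index the variables by distinct words in $\mathbb{Z}_3^d$.
Attach independent uniform elements $\xi(v)$ of $\mathbb{Z}_3$ to all words, including the empty one.
Draw $t$ uniformly from $[d]$, and let $X_u:=u_t+\xi(u_1\dots u_{t-1})$.
Let $f(a,b):=\pm1/2$ if $a,b\in\mathbb{Z}_3$ and $a-b=\pm1$, and $f(a,b):=0$ otherwise.
Since $f$ is antisymmetric, $Q(f)=0$.
Suppose that $u$ and $v$ first differ in position $t_0$.
Given $t<t_0$, the variables $X_u$ and $X_v$ are equal, and given $t>t_0$ they are independent and uniform.
Given $t=t_0$, their difference is a non-zero constant.
So $|P_{(u,v)}(f)|=1/(2d)$.
\end{proof}

\begin{lemma}\label{lem:random}
Consider $d$ in $\mathbb{N}$ and $\alpha,\beta$ in $(0,1)$.
Let $\mathcal{S}$ be a collection of unions of invariant atoms in $\X^n$, where each union has at most $\beta q^n$ elements.
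If $|\mathcal{S}|\binom Nn2^d\beta^{\alpha d}<1$, then there is an average $P$ of $d$ point masses on $\X^N$ such that $P_J(S)<\alpha$ for all $J$ in $\J$ and $S$ in $\mathcal{S}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Draw the $d$ points $\omega^1,\dots,\omega^d$ independently and uniformly from $\X^N$.
For fixed $J$ and $S$, the probability that at least $\alpha d$ of the $\omega^t_J$ belong to $S$ is at most $2^d\beta^{\alpha d}$.
Because $S$ is permutation invariant, this event depends only on the set of entries of $J$.
A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Statement (i) is trivial if $\ell<2$.
Otherwise $\log_q(N/n)\geq\ell/2$, and it follows from Theorem~\ref{thm:representation} and Prop.~\ref{prop:duality}(ii).

For (iii), let $d:=\lceil24\ell/\eta\rceil\leq25\ell/\eta$.
Let $S$ be the union of the invariant atoms with at most $8d$ elements, so $|S|\leq\beta q^n$ with $\beta:=8d(n+1)^qq^{-n}$.
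We have $\ell\leq3\ln N\leq3q^{(1-\eta/2)n}$, and $n$ is large when $N$ is.
Hence $16\beta\leq q^{-\eta n/3}$ for $N\geq N_0(q,\eta)$.
Also $\binom Nn\leq(eN/n)^n<q^{2\ell n}$, so
\[
\binom Nn2^d\beta^{d/4}=\binom Nn(16\beta)^{d/4}<q^{2\ell n-\eta nd/12}\leq1 .
\]
Lemma~\ref{lem:random} provides an average $P$ of $d$ point masses with $P_J(S)<1/4$ for all $J$ in $\J$.
Let $Q$ be any exchangeable linear prevision, and note that $Q(x)<1/(8d)$ for every $x$ in the complement $S^c$ of $S$.
We establish two bounds.

The first is
\begin{equation}\label{eq:two}
\Delta_2(P,Q)\geq\frac1{4d}.
\end{equation}
If $Q(S^c)\leq1/2$, use $F=\{\ind_{S^c}\}$.
Otherwise, adding points of $S^c$ one by one yields a set $B$ with $3/(8d)\leq Q(B)\leq1/(2d)$.
Every $P_J(B)$ is a multiple of $1/d$, so we can use $F=\{\ind_B,-\ind_B\}$.

The second is that, for integers $1\leq k\leq d$,
\begin{equation}\label{eq:many}
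\Delta_m(P,Q)\geq\frac1{12}\sqrt{k/d}\quad\text{if }m\geq14\cdot11^kd .
\end{equation}
Partition $S^c$ greedily into cells of $Q$-mass at most $1/(4d)$, all but one of which have mass at least $1/(8d)$.
With $S$ as a further cell, there are at most $8d+2$ cells $E$.
Since the $P_J(E)$ are multiples of $1/d$ that sum to $1$, the vector $a:=(P_J(E)-Q(E))_E$ takes at most $2^{9d+1}\leq e^{7d}$ values as $J$ varies.

Fix one such vector.
At most $d$ cells other than $S$ have $P_J(E)>0$, and the sum of their $a_E$ is at least $3/4-1/4=1/2$.
Divide these cells into at most $k$ groups of at most $2d/k$ cells each, as in the Rademacher estimates of \citet{MS90}.
Let $\sigma_E$ be independent fair signs.
For a group $\mathcal{E}$, the sum $W:=\sum_{E\in\mathcal{E}}\sigma_Ea_E$ is symmetric and has $\E W^4\leq3(\E W^2)^2$.
By the Paley--Zygmund inequality, with probability at least $3/32>1/11$,
\[
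W\geq\frac12\Bigl(\sum_{E\in\mathcal{E}}a_E^2\Bigr)^{1/2}\geq\frac12\sqrt{\frac k{2d}}\sum_{E\in\mathcal{E}}|a_E| .
\]
The signed sum over the cells outside the groups is non-negative with probability at least $1/2$.
By independence, with probability greater than $11^{-k}/2$, the normalised gamble $f:=\frac12\sum_E\sigma_E\ind_E$ satisfies
\[
P_J(f)-Q(f)=\frac12\sum_E\sigma_Ea_E\geq\frac18\sqrt{\frac k{2d}}\geq\frac1{12}\sqrt{k/d}.
\]
Draw $m$ such gambles independently.
The probability that they all fail for the fixed vector is less than $\exp(-11^{-k}m/2)\leq e^{-7d}$.
A union bound over the vectors proves \eqref{eq:many}.

Now let $m\geq\ell^{1+\eta}$, so $\ell\leq m^{1-\eta/2}$ and $m/(14d)\geq\eta m^{\eta/2}/350$.
There is an $m_0(\eta)$ such that $m/(14d)\geq m^{\eta/4}\geq11$ if $m\geq m_0$.
In that case, \eqref{eq:many} with $k:=\min\{d,\lfloor(\eta/4)\log_{11}m\rfloor\}$ gives a lower bound of the required form.
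If $m<m_0$ then $\ell<m_0$, and \eqref{eq:two} gives $\Delta_m(P,Q)\geq\eta/(100m_0)$.
Since $Q$ was arbitrary, (iii) follows from Prop.~\ref{prop:duality}(ii).

For (ii), if $N\geq N_0(q,1)$ and $n\geq2\log_q\ln N$, use \eqref{eq:two} with $\eta=1$; its proof made no assumption on $m$.
In all other cases, $\log_2N$ is at most $\ell$ times a constant that depends on $q$ only, and Prop.~\ref{prop:trees} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For (i), apply Theorem~\ref{thm:representation} with $m=2^{q^n}$, and use Prop.~\ref{prop:duality} and $10\sqrt{\ln2}<9$.

For (ii), let $\alpha:=(1-\epsilon)/3$, $\beta:=(2e)^{-1/\alpha}$, $b_\epsilon:=\alpha\beta/2$ and $d:=\lfloor\alpha\beta q^n\rfloor$.
Let $\mathcal{S}$ consist of all unions of invariant atoms that have at most $\beta q^n$ elements in total.
If $\ln N\leq b_\epsilon q^n/n$, then
\[
|\mathcal{S}|\binom Nn2^d\beta^{\alpha d}\leq2^{(n+1)^q}N^ne^{-d}\leq2^{(n+1)^q}e^{1-\alpha\beta q^n/2},
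\]
which is less than $1$ for large $n$.
Take $P$ from Lemma~\ref{lem:random}, and let $Q$ be exchangeable.
The set $S:=\{x:Q(x)\geq1/(\beta q^n)\}$ belongs to $\mathcal{S}$.
For $J$ in $\J$, let $B$ be the part of the support of $P_J$ outside $S$.
Then $P_J(B)>1-\alpha$ and $Q(B)\leq d/(\beta q^n)\leq\alpha$, so $\tv(P_J,Q)>1-2\alpha$.
Prop.~\ref{prop:duality} gives $\Pi(N,n,\infty)\geq1-2\alpha>\epsilon$.
The two limits follow from (i) and (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
The characteristic function of the density $\frac12\cos t$ on $[-\pi/2,\pi/2]$ is $\psi(s)=\cos(\pi s/2)/(1-s^2)$, extended by continuity.
That of a uniform element of $\{\pm\pi/2\}$ is $(1-s^2)\psi(s)$.
So $\psi(s)^2$ and $(1-s^2)\psi(s)^2$ are characteristic functions of random variables in $[-\pi,\pi]$.
Let $r:=\binom q2$.
Products and mixtures then show that
\[
\phi(s):=\Bigl(1-\frac{\|s\|_2^2}r\Bigr)\prod_{k=1}^r\psi(s_k)^2=\frac1r\sum_{l=1}^r(1-s_l^2)\prod_{k=1}^r\psi(s_k)^2
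\]
is the characteristic function of a random vector $\zeta$ in $[-\pi,\pi]^r$.
Note that $\phi(s)>0$ implies $\|s\|_2<\sqrt r$.

Order $\X$, and index the $r$ coordinates by the pairs $a<b$ in $\X$.
Given $P$, let $s_{ij}$ be the vector with coordinates $P_{(i,j)}(a,b)-P_{(i,j)}(b,a)$.
Take any $\tau>\pi(q-1)/\ln N$, and put $T:=\pi(q-1)/\tau<\ln N$.
Let $H$ be the Hermitian matrix on $\X$ with diagonal entries $T$ and with $H(a,b):=\mathrm{i}\zeta_{ab}/\tau$ for $a<b$.
It is diagonally dominant, hence positive semi-definite.
So is the $N\times N$ matrix with entries
\[
G_{ij}:=\sum_\omega P(\omega)H(\omega_i,\omega_j)=T\,P(X_i=X_j)+\mathrm{i}\langle\zeta,s_{ij}\rangle/\tau,
\]
and, by Schur's product theorem, so are its entrywise powers.
Expanding the exponential gives $\sum_{i,j}e^{G_{ij}}\geq N^2$.
Taking the expectation over $\zeta$, we obtain
\[
\sum_{i,j}e^{T\,P(X_i=X_j)}\,\phi(s_{ij}/\tau)\geq N^2 .
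\]
The terms with $i=j$ contribute $Ne^T<N^2$.
So there are $i\neq j$ with $\phi(s_{ij}/\tau)>0$, and thus $\|s_{ij}\|_2<\tau\sqrt r$.
The total variation distance between $P_{(i,j)}$ and its symmetrisation is $\frac12\|s_{ij}\|_1<r\tau/2$.
Letting $\tau$ decrease and using Prop.~\ref{prop:duality}, we find that
\[
\Pi(N,2,\infty)\leq\frac{\pi(q-1)r}{2\ln N}\leq\frac{q^3}{\ln N}.
\]
The matching lower bound is in Prop.~\ref{prop:trees}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:countable}]
For $N\geq2$, apply Theorem~\ref{thm:representation}, with $n=\lfloor\sqrt N\rfloor$, to the restriction of $C$ to $\G(\X^N)$.
This gives a probability measure $\rho_N$ on the compact set $\Sigma_\X$.
Let $\rho$ be the weak limit of a subsequence.
Suppose that $C$ accepts $A$.
By C$_4$ we may assume that its gambles are normalised, and they all belong to some $\G(\X^k)$.
For $N\geq k^2$,
\[
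\max_{f\in A}Q_{\rho_N}(f)\geq-10\sqrt{\frac{2\ln(|A|+1)}{\log_qN}} .
\]
Since $\theta\mapsto\theta^k(f)$ is continuous, $\max_{f\in A}Q_\rho(f)\geq0$.
So $Q_\rho$ supports $C$, and \eqref{eq:accept} gives the second statement.

Finally, let $C$ be open, and let it reject $g$ from $O$.
By C$_1$ and C$_4$, the set $A:=(O\setminus\{g\})-g$ is non-empty and accepted by $C$.
If $A$ contains a gamble $f>0$, then $C_{Q_\rho}$ accepts $A$ by coherence.
Otherwise $C$ accepts some $A-\epsilon$, so $\max_{f\in A}Q_\rho(f)\geq\epsilon>0$, and $C_{Q_\rho}$ accepts $A$ by \eqref{eq:accept}.
In both cases, $C_{Q_\rho}$ rejects $g$ from $O$.
\end{proof}

\end{document}
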